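\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\ty}{\tilde y}
\newcommand{\one}{\mathbf{1}}
\newcommand{\enow}{e_{\mathrm{now}}}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eind}{e_{\mathrm{ind}}}
\DeclareMathOperator{\tr}{tr}

\title{When does preselection hurt a nowcast?\\
A lower bound for Ridge after Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Out-of-sample theory often evaluates a fitted model on an independent copy of the data, whereas a forecaster uses it on the next quarter. Ferrara and Simoni bound the out-of-sample error of Ridge after Model Selection by its in-sample rate times a factor of order $\sqrt m$, where $m$ is the number of retained series. We show that for the next quarter this factor cannot be removed. It is attained in a stationary, well-conditioned design with $T$ observations, i.i.d.\ Gaussian errors, one cyclical predictor, and inactive series whose dependence range $L$ grows almost like $\sqrt T$. In this family of designs the nowcast can be inconsistent for every penalty. Preselection can also reduce the independent-copy error while increasing the nowcast error, both by polynomial factors. Conversely, for well-conditioned, light-tailed designs with sure screening, a small deterministic penalty and a threshold drawn at random from a short interval, the error is at most $\sqrt{m/T}+mL/T$ up to logarithms, provided that $L\ll\sqrt T$ and $mL\ll T$. The second term is attained, and the randomization cannot be dropped.
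\end{abstract}

\section{Introduction}

Forecasters who work with large alternative data sets commonly discard most series before they estimate a model, following Bai and Ng (2008). Ferrara and Simoni (2023), henceforth FS, study one such procedure for Google Search Data. Their \emph{Ridge after Model Selection} estimator keeps the series whose t-statistics exceed a threshold and fits a Ridge regression on them. With $T$ observations, $N$ candidates, $m$ retained series and a small penalty, they obtain an in-sample error of order $\sqrt{m\log N/T}$. Their out-of-sample (OOS) bound is larger by the norm of the retained predictors, which is typically of order $\sqrt m$.

This factor comes from the Cauchy--Schwarz inequality, and it disappears if the error is averaged over an independent draw of the predictors. A nowcast, however, is computed from the continuation of the very series that were screened. We therefore ask two questions: (A) whether the factor $\sqrt m$ can be removed for the next quarter, and (B) how much serial dependence is needed for it to appear.

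The paper makes three contributions. First, the answer to (A) is no. We construct a design in which one Google series is a cycle that drives the target, while the others are built from independent Gaussian moving sums of growing length $L$. For $m=o(\sqrt T)$, under the growth conditions of Assumption~\ref{a1}, we derive the leading term of the nowcast error uniformly in the penalty. When $L\asymp\sqrt{T/\log N}$ it can match the bound of FS, including the logarithm.

Second, an independent copy can give the wrong verdict on preselection. In one instance of the design, the independent-copy error vanishes at a rate close to $T^{-1/4}$, yet over half of the cycle no penalty makes the nowcast consistent. In another, Ridge with and without preselection are ranked in opposite orders by the two criteria.

Third, we answer (B). For well-conditioned, light-tailed designs with sure screening, $L\ll\sqrt T$ and $mL\ll T$, the factor $\sqrt m$ can be replaced by $1+L\sqrt{m/T}$, up to logarithms. This holds for each deterministic penalty, on average over a short interval of thresholds. Our design attains this factor, up to one logarithm, for all polynomial orders of $m$ and $L$ in this region at which it grows polynomially. At exceptional thresholds the full factor $\sqrt m$ can appear even when only adjacent observations are dependent.

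The distinction between the two kinds of prediction is classical for autoregressions; see Kunitomo and Yamamoto (1985). The closest earlier work is that of Ing and Wei (2003, 2005). They warn that results for an independent realization need not carry over, and they prove that the two excess risks agree to first order for least squares autoregressions of slowly growing order. In high dimension, Ing (2020) obtains optimal rates after greedy selection, evaluated on an independent copy. For the same criterion, Ziemann et al.\ (2024) show that mixing need not affect the leading term of the least squares risk. Atanasov, Zavatone-Veth and Pehlevan (2024) allow a correlated test point in Ridge regression without selection, and find that nearby test points give an optimistic picture of the risk. The in-sample bias caused by screening is studied by Freedman (1983) and Fan, Guo and Hao (2012). The effect found here comes from selection and serial dependence acting together. To our knowledge, neither the sharpness of the FS bound nor the rate in $L$ has been established before.

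Section~\ref{s2} presents the estimator and the design. Section~\ref{s3} states the results, and Section~\ref{s4} concludes. All proofs are in the Appendix.

\section{Methodology}\label{s2}

\subsection{The nowcasting equation and the estimator}

Let $Y_t=\beta_*'X_t+\eps_t$. The vector $X_t$ contains $N_1$ official variables $X_{t,O}$, including the constant, and Google series $x_{t,0},\ldots,x_{t,N}$. The training sample is $t=1,\ldots,T$, and the quarter to be nowcast is $\tau:=T+1$. We write $X$, $y$ and $\eps$ for the stacked training data. The set $M^*$ consists of the official variables and the Google series with a nonzero coefficient.

In Step 1, $t_j$ is the usual t-statistic of $x_{t,j}$ in the regression of $Y_t$ on $X_{t,O}$ and $x_{t,j}$. The set $\wh M=\wh M(\lambda)$ consists of the official variables and the series with $|t_j|>\lambda$. If $\rho_j$ is the sample partial correlation of $Y_t$ and $x_{t,j}$ given $X_{t,O}$, then
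\begin{equation}\label{rho}
|t_j|>\lambda\iff|\rho_j|>\varrho(\lambda):=\lambda/\sqrt{T-N_1-1+\lambda^2}.
\end{equation}
Put $\wh m:=|\wh M\setminus M^*|$ and $\wh\Sigma:=X_{\wh M}'X_{\wh M}/T$. In Step 2, $\wh\beta(\alpha)$ equals $(\wh\Sigma+\alpha I)^{-1}X_{\wh M}'y/T$ on $\wh M$ and zero elsewhere.

\subsection{Three prediction errors}

With $\delta:=\wh\beta(\alpha)-\beta_*$, the in-sample, independent-copy and nowcast errors are
\[
\ein:=\|X\delta\|/\sqrt T,\qquad \eind:=(\delta'\E[X_tX_t']\delta)^{1/2},\qquad \enow:=X_\tau'\delta .
\]
Here $\|\cdot\|$ is the Euclidean or the operator norm. When $M^*\subseteq\wh M$ and the sparse eigenvalues of $X'X/T$ are bounded away from zero and infinity, Corollary 3.2 of FS takes the form
\begin{equation}\label{FS}
|X_\tau'\delta|=O_p(1)\,\|X_{\tau,\wh M}\|\left(\sqrt{|\wh M|\log N/T}+\alpha\|\beta_*\|\right).
\end{equation}
FS state it conditionally on an $X_\tau$ that is independent of the sample. It follows from their bound on $\|\delta\|$, so it applies equally to the next quarter.

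\subsection{The design}

Fix an integer $L\geq3$ and a number $\mu\geq0$. Let $u_{t,j}$ and $\eps_t$ be independent standard normal variables, and let the phase $\psi$ be independent of them and uniform on $[0,2\pi)$. Define
\[
f_t:=\sqrt2\cos\big(\psi+2\pi(t-\tau)/L\big),\qquad w_{t,j}:=L^{-1/2}\sum_{i=0}^{L-1}u_{t-i,j},
\]
\begin{equation}\label{design}
Y_t=f_t+\eps_t,\qquad x_{t,0}=f_t,\qquad x_{t,j}=\frac{\mu}{\sqrt T}f_t+w_{t,j}\quad(1\leq j\leq N).
\end{equation}
The only official variable is the constant, as in the first four weekly models of FS. Its true coefficient is zero, but it enters both steps.

The process is strictly stationary, the errors are independent of all the predictors, and a single Google series is active. Each $w_{t,j}$ is a standardized $L$-period change of a random walk. The main case is $\mu=0$, where $\E[X_tX_t']=I$ and the inactive series are independent of the target. Positive values of $\mu$ serve to accommodate large thresholds.

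Probability statements about \eqref{design} are conditional on $\psi$. We abbreviate ``with probability approaching one'' by w.p.a.1. For random quantities, $A\asymp B$ means that w.p.a.1 the ratio lies between two positive constants, which may depend on $\psi$.

\section{Theoretical Properties}\label{s3}

\subsection{The nowcast error after preselection}

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Define
\[
z:=\sqrt2\lambda-\mu,\qquad m:=N\bar\Phi(z),\qquad\theta:=mz^2/T .
\]
As we shall see, $m$ is the order of $\wh m$ and $\sqrt\theta$ is the in-sample rate. All parameters may vary as $T\to\infty$.

\begin{ass}\label{a1}
(i) $z\geq1$, $zL=O(\sqrt T)$, $\lambda^2\log N=o(L)$ and $m\mu=o(\sqrt T)$; (ii) $mL=o(T)$, $\theta L=O(1)$ and $\theta L^2\to\infty$; (iii) $m=o(\sqrt T)$.
\end{ass}

Part (i) allows both fixed and diverging thresholds. The last condition in (ii) says that $\theta L$ dominates $\sqrt\theta$. Part (iii) holds whenever the rate $m\sqrt{\log N/T}$ in \eqref{FS} tends to zero.

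\begin{thm}[Nowcast error]\label{t1}
Let the data follow \eqref{design} and let Assumption~\ref{a1} hold. Then $M^*\subseteq\wh M$ w.p.a.1, $\wh m\asymp m$ and $\|X_{\tau,\wh M}\|=O_p(\sqrt m)$. Uniformly in $\alpha\geq0$, we have $\ein+\eind=O_p(\sqrt\theta+\alpha)$ and
\begin{equation}\label{main}
\enow=\frac{\wh\theta L}{1+\alpha+\frac23\wh\theta L}\left(\frac{\sin\psi}{\sqrt2\,\pi}+o_p(1)\right)-\frac{\alpha}{1+\alpha}\left(\sqrt2\cos\psi+o_p(1)\right),
\end{equation}
where $\wh\theta\asymp\theta$ is defined in \eqref{that} and does not depend on $\alpha$. In particular, if $\sin\psi\cos\psi<0$, then $\inf_{\alpha\geq0}|\enow|\asymp\theta L$.
\end{thm}

The second term of \eqref{main} is the usual shrinkage bias. The first arises at the end of the sample. A moving sum of length $L$ annihilates the cycle, so $\sum_tw_{t,j}f_t$ consists only of boundary terms. These are of order $L$ and are correlated with $w_{\tau,j}$. They move each t-statistic by an amount of order $L/\sqrt T$, which ties the sign of a retained coefficient to the value of its series in the next quarter. The $m$ estimation errors then no longer cancel.

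Because the theorem is uniform in $\alpha$, it covers Generalized Cross Validation and every other choice of the penalty. When $\sin\psi>0>\cos\psi$, the cycle is below its mean and falling, and both terms make the nowcast too high. FS report that preselection tends to perform poorly during the recession of 2008--2009. The theorem gives one mechanism with that effect; we have not tested it on their data.

\begin{cor}[The bound \eqref{FS} is attained]\label{c1}
Fix $b\in(0,1/2)$. In \eqref{design}, take $N=T$, choose $z$ so that $m=T^b$, and let $L=\lfloor\sqrt T/z\rfloor$. Let $\lambda\geq z/\sqrt2$ satisfy $\lambda^2\log T=o(L)$ and $m\lambda=o(\sqrt T)$, and set $\mu=\sqrt2\lambda-z$. Then the Gram matrices of all models made of $M^*$ and at most $\wh m$ other series have eigenvalues $1+o_p(1)$, uniformly. If $\sin\psi\neq0$ and $\alpha=O(\sqrt\theta)$, then
\[
\ein+\eind=O_p\big(\sqrt{m\log N/T}\big),\qquad|\enow|\asymp m\sqrt{\log N/T},
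\]
and the right-hand side of \eqref{FS} is $O_p(m\sqrt{\log N/T})$.
\end{cor}

The admissible thresholds include the theoretical choice $\lambda=c_0T^{1/2-\kappa}$ of FS for $\max\{1/4,b\}<\kappa<1/2$. We do not claim that \eqref{design} satisfies their Assumption 3(iv)--(v). Those concentration conditions serve to prove sure screening, which we verify directly.

\begin{cor}[Inconsistency]\label{c2}
In \eqref{design}, take $\mu=0$, $N=T$, $z\geq1$ with $z\bar\Phi(z)=T^{-1/2}$, and $L=\lfloor\sqrt T/z\rfloor$. Then $\ein+\eind=O_p((\log T/T)^{1/4}+\alpha)$. However, $\inf_{\alpha\geq0}|\enow|\asymp1$ whenever $\sin\psi\cos\psi<0$.
\end{cor}

\begin{cor}[Reversal of the ranking]\label{c3}
Fix $0<b<b'<\min\{2b,1/2\}$. In \eqref{design}, take $\mu=0$, $N=\lfloor T^{b'}\rfloor$, $m=T^b$ and $L=\lfloor\sqrt T/z\rfloor$. Let $\alpha\leq T^{-1/2}$ be deterministic, and let the superscript ``all'' refer to Ridge without preselection. If $\sin\psi\neq0$, then
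\[
\frac{\eind}{\eind^{\mathrm{all}}}=O_p\big(T^{-(b'-b)/2}\sqrt{\log T}\big),\qquad
\frac{|\enow^{\mathrm{all}}|}{|\enow|}=O_p\big(T^{-(2b-b')/2}\big).
\]
\end{cor}

\subsection{The role of the dependence range}

We now leave the example and consider general designs. The next assumption requires neither stationarity, nor Gaussianity, nor strict exogeneity.

\begin{ass}\label{a2}
There are a constant $C_0\geq N_1$ and deterministic sequences $\bar m,L,B\geq1$, $h\in(0,1]$ and $\lambda_0\in[h,\sqrt T]$ such that the following hold, with $N\geq3$.

(i) For each $t\leq\tau$, $X_t$ is independent of $\{(X_s,Y_s):|s-t|\geq L\}$, $\E|\eps_t|\leq C_0$, and $\E(q'X_t)^2\leq C_0\|q\|^2$ for every $q$ with at most $\bar m$ nonzero entries.

(ii) There is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which:
\begin{itemize}
\item[(a)] $\|X_t\|_\infty$, $|Y_t|$ and $|\eps_t|$ are at most $B$ for $t\leq\tau$, and $\|X'\eps/T\|_\infty\leq C_0\sqrt{\log N/T}$;
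\item[(b)] $M^*\subseteq\wh M(\lambda_0+h)$ and $|\wh M(\lambda_0-h)|\leq\bar m$;
\item[(c)] the empirical Gram matrices of $X_{t,\wh M(\lambda_0-h)}$, of $(X_{t,O},Y_t)$ and of every $(X_{t,O},x_{t,j})$ have their eigenvalues in $[1/C_0,C_0]$.
\end{itemize}

(iii) $\bar mLB^2=o(T)$ and $LB^2=o(h\sqrt T)$.
\end{ass}

\begin{thm}[Upper bound]\label{t2}
Let Assumption~\ref{a2} hold. Let $\lambda$ be uniform on $[\lambda_0,\lambda_0+h]$ and independent of the data, and let $\alpha\geq0$ be deterministic. For all large $T$,
\[
\E\big[|\enow|\one_{\mathcal E}\big]\leq C\left(\sqrt{\frac{\bar m\log N}{T}}+\alpha\|\beta_*\|\right)\left(1+\frac{B^2L}{h}\sqrt{\frac{\bar m}{T}}\right),
\]
where $C$ depends only on $C_0$.
\end{thm}

Suppose that $B$ and $1/h$ grow at most logarithmically and that the penalty is small. The bound is then $\sqrt{\bar m/T}+\bar mL/T$ up to logarithms, so the in-sample rate carries over to the nowcast as long as $L\leq\sqrt{T/\bar m}$. The next theorem shows that this is the exact polynomial boundary. It does not require $m=o(\sqrt T)$, so $L$ can be an arbitrarily small power of $T$.

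\begin{thm}[Matching lower bound]\label{t3}
Fix $l\in(0,1/2)$ and $b\in(1-2l,1-l)$. In \eqref{design}, take $\mu=0$, $N=T$ and $L=\lfloor T^l\rfloor$. Define $\lambda_0$ by $N\bar\Phi(\sqrt2\lambda_0)=T^b$, and let $h=1/\lambda_0$. Then Assumption~\ref{a2} holds with $\bar m\asymp T^b$ and $B^2\asymp\log T$. For $\lambda$ as in Theorem~\ref{t2} and any deterministic $\alpha=O(\sqrt{\bar m\log T/T})$,
\[
\enow=\wh\theta L\left(\frac{\sin\psi}{\sqrt2\,\pi}+o_p(1)\right),\qquad\wh\theta L\asymp\frac{\bar mL\log T}{T}.
\]
If $\sin\psi\neq0$, the bound of Theorem~\ref{t2} is thus attained up to a factor $\log T$.
\end{thm}

Finally, the threshold in Theorem~\ref{t2} cannot be fixed in advance, even if the dependence range is bounded. The example has errors whose variance alternates between one and zero.

\begin{prop}[Exceptional thresholds]\label{p1}
Fix $\lambda>0$. Let $T$ be odd, $N\to\infty$ and $N=o(T)$. There is a design with martingale difference errors that satisfies Assumption~\ref{a2} with $L=B=2$, $\bar m=N+2$, $\lambda_0=\lambda$ and $h=\min\{1,\lambda\}$, such that at the threshold $\lambda$ and for $\alpha\leq T^{-1/2}$,
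\[
\|\delta\|=O_p(\sqrt{N/T}),\qquad|\enow|\asymp N/\sqrt T .
\]
\end{prop}

\section{Conclusions}\label{s4}

For the quarter that follows the training sample, the OOS bound of FS cannot be improved under sure screening and bounded sparse eigenvalues alone. With a randomized threshold, and under Assumption~\ref{a2}, the worst-case cost of serial dependence is a term of order $mL/T$ up to logarithms. In our examples this cost is invisible both in sample and on an independent copy, and over half of the cycle no Ridge penalty removes it from the expansion \eqref{main}.

Two questions remain. Theorems~\ref{t2} and~\ref{t3} differ by one logarithm, and we have not proved the upper bound for a data-driven penalty.

\appendix
\section{Proofs for Section 3.1}

The lemmas of this section use only Assumption~\ref{a1}(i)--(ii). Put
\[
a:=\mu/\sqrt T,\qquad\chi:=zL/\sqrt T,\qquad\nu:=\sqrt{mL/T}.
\]
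The assumption gives
\begin{equation}\label{orders}
\chi=O(1),\quad\chi\sqrt m\to\infty,\quad\nu\to0,\quad z\nu=O(1),\quad a\sqrt m=o(\nu),\quad am\to0,\quad\theta L=\chi mz/\sqrt T .
\end{equation}
It also gives $m\to\infty$, $z^2=o(L)$ and $\log N=o(L)$.

Let $K$ be the covariance matrix of $w_j:=(w_{1,j},\ldots,w_{T,j})'$, so that $K_{st}=(1-|s-t|/L)_+$, $\|K\|\leq L$ and $\tr K=T$. Let $K_\tau:=\mathrm{cov}(w_j,w_{\tau,j})\in\mathbb R^T$.

If $\zeta\sim\mathcal N(0,\Omega)$, then $|\|\zeta\|^2-\tr\Omega|\leq2\sqrt{u\tr\Omega^2}+2u\|\Omega\|$ with probability at least $1-2e^{-u}$ (Laurent and Massart, 2000, Lemma 1). Suppose that $G$ has $n$ independent $\mathcal N(0,\Omega)$ columns with $\Omega\preceq K$. Applying the inequality on a $1/4$-net of the unit sphere with at most $9^n$ points gives
\begin{equation}\label{net}
\|G'G-(\tr\Omega)I\|\leq C\big(\sqrt{LT(n+u)}+L(n+u)\big)\quad\text{with probability at least }1-2e^{-u}.
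\end{equation}

Let $\iota\in\mathbb R^T$ be the vector of ones and $\bar y$ the sample mean of $Y_t$. Write $g:=f-\bar y\iota$ and $\ty:=y-\bar y\iota=\eps+g$. As in selective inference (Lee and Taylor, 2014), we split each series into its screening statistic and an independent remainder:
\begin{gather*}
v:=\ty'K\ty,\qquad k:=K\ty/\sqrt v,\qquad k_\tau:=K_\tau'\ty/\sqrt v,\\
Z_j:=w_j'\ty/\sqrt v,\qquad V_j:=w_j-kZ_j,\qquad U_j:=w_{\tau,j}-k_\tau Z_j .
\end{gather*}
Given $\eps$, the $Z_j$ are i.i.d.\ standard normal. Given $\mathcal F:=\sigma(\eps,Z_1,\ldots,Z_N)$, the pairs $(V_j,U_j)$ are i.i.d.\ centered Gaussian, with
\[
\mathrm{var}(V_j)=K-kk',\qquad\mathrm{var}(U_j)\leq1,\qquad\mathrm{cov}(V_j,U_j)=K_\tau-k_\tau k,\qquad V_j'\ty=0 .
\]
Note that $\|k\|^2\leq L$ and $k'Kk\leq L^2$.

\begin{lem}\label{l1}
We have $f'Kf\leq4L^2$, and $g'Kg\leq9L^2$ w.p.a.1. Moreover,
\begin{gather*}
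v=T+g'Kg+O_p(\sqrt{LT}),\qquad\ty'K\eps=T+O_p(\sqrt{LT}),\qquad K_\tau'\ty=L\Big(\frac{\sin\psi}{\sqrt2\,\pi}+o_p(1)\Big),\\
k'f=O_p(L/z),\qquad k'\iota=O_p(\sqrt{LT}/z),\qquad\|K\ty\|^2=LT\big(\tfrac23+o_p(1)+O_p(1/z)\big).
\end{gather*}
\end{lem}

\begin{proof}
The quantity $Lf'Kf$ is the sum, over all windows of $L$ consecutive integers, of the squared sum of $f_t$ over the part of the window in $[1,T]$. Complete windows contribute zero. There are at most $2L$ incomplete ones, and each contributes at most $2L^2$. This proves the first bound. The second follows because $\bar y=O_p(T^{-1/2})$ and $\iota'K\iota\leq LT$.

Next, $\eps'K\eps=T+O_p(\sqrt{LT})$, $\eps'Kf=O_p(L^{3/2})$ and $\eps'K\iota=O_p(L\sqrt T)$. Since $L=O(\sqrt T/z)$, these give the expansions of $v$ and $\ty'K\eps$. Together with $f'Kg=O_p(L^2)$ and $\iota'Kg=O_p(L\sqrt{LT})$, which follow from Cauchy--Schwarz, they give the bounds on $k'f$ and $k'\iota$.

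We have $K_\tau'(\eps-\bar y\iota)=o_p(L)$, while $K_\tau'f/L$ is a Riemann sum for
\[
\sqrt2\int_0^1(1-u)\cos(\psi-2\pi u)\,du=\frac{\sin\psi}{\sqrt2\,\pi}.
\]
Finally, $\|K\eps\|^2$ has mean $\tr K^2\sim\frac23LT$ and variance at most $2L^3T$, and $\|Kg\|^2\leq Lg'Kg=O_p(LT/z^2)$.
\end{proof}

Let $J:=\{j\geq1:|t_j|>\lambda\}$, so that $|J|=\wh m$.

\begin{lem}\label{l2}
W.p.a.1, $M^*\subseteq\wh M$. There are disjoint $\mathcal F$-measurable sets $J_0$ and $D$ such that $J_0\subseteq J\subseteq J_0\cup D$ w.p.a.1, and
\[
|J_0|\asymp m,\qquad\sum_{j\in J_0}(Z_j^2-1)\asymp mz^2,\qquad|D|=o_p(\chi m),\qquad\sum_{j\in D}Z_j^2=o_p(\chi mz^2).
\]
\end{lem}

\begin{proof}
The first claim holds because $\rho_0\to1/\sqrt2$ in probability and $\varrho(\lambda)\to0$.

Let $\varsigma:=\sqrt{v/T}$, and let $\tilde x_j$ be the centered version of the column $x_j$. Since $f'\ty=T+O_p(\sqrt T)$, we have $x_j'\ty/\sqrt T=\mu+\varsigma Z_j+O_p(\lambda/\sqrt T)$ for all $j\geq1$. Also $\|\ty\|^2/T=2+O_p(T^{-1/2})$ and $\sqrt T\varrho(\lambda)=\lambda(1+O(L/T))$. By \eqref{net} with $n=1$, the Gaussian tail of $\iota'w_j$ and a union bound,
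\[
\max_{j\geq1}\big|\|\tilde x_j\|/\sqrt T-1\big|=O_p(\sqrt{L\log N/T}).
\]
Hence, by \eqref{rho}, series $j$ is retained exactly when $|\mu+\varsigma Z_j|$ exceeds $\sqrt2\lambda$ plus an error. Uniformly in $j$, this error is $O_p(\lambda\sqrt{L\log N/T})=o_p(L/\sqrt T)$. Choose a deterministic $\eta=o(L/\sqrt T)$ that bounds it w.p.a.1, and set
\[
J_0:=\{j:|\mu+\varsigma Z_j|>\sqrt2\lambda+\eta\},\qquad D:=\{j:\big||\mu+\varsigma Z_j|-\sqrt2\lambda\big|\leq\eta\}.
\]

Since $z^2\sqrt{L/T}=\chi z/\sqrt L\to0$, Lemma~\ref{l1} gives $1-o(z^{-2})\leq\varsigma\leq1+Cz^{-2}$ w.p.a.1. On this event, $J_0=\{j:Z_j>z_1\text{ or }Z_j<-z_2\}$, where $z_2\geq z_1\geq z/C$ and $|z_1-z|\leq C/z$. Mills' ratio gives $\bar\Phi(z_1)\asymp\bar\Phi(z)$ and $\phi(z_1)\asymp z\bar\Phi(z)$.

Given $\eps$, the variable $|J_0|$ is binomial with mean of order $m$. The sum $\sum_{J_0}(Z_j^2-1)$ has mean $N(z_1\phi(z_1)+z_2\phi(z_2))\asymp mz^2$ and variance $O(mz^4)$. Chebyshev's inequality gives the claims on $J_0$.

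Membership of $D$ confines $Z_j$ to two intervals of length $2\eta/\varsigma$, both at distance at least $(z-\eta)/\varsigma$ from zero. The conditional means of $|D|$ and of $z^{-2}\sum_DZ_j^2$ are therefore $O(N\eta\phi(z))=o(\chi m)$. Markov's inequality concludes.
\end{proof}

From now on, $Z$ and $U$ denote the vectors with entries indexed by $J$. The matrices $V$ and $W=kZ'+V$ have columns indexed by $J$, and $\one$ is the vector of ones on $J$. We pad vectors with zeros on $M^*$ when needed. By Lemma~\ref{l2}, $\wh m\asymp m$, $\|Z\|\asymp z\sqrt m$ and
\begin{equation}\label{that}
\wh\theta:=(\|Z\|^2-\wh m)/v\asymp\theta .
\end{equation}
Suppose that, given $\mathcal F$, the pairs $(\zeta_j,\tilde\zeta_j)$ are i.i.d.\ centered Gaussian with variances at most one. Chebyshev's inequality on $J_0$, and the Markov and Cauchy--Schwarz inequalities on $D$, give
\begin{equation}\label{sums}
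\sum_J\zeta_j^2=O_p(m),\qquad\sum_JZ_j\zeta_j=o_p(\chi mz),\qquad\sum_J\zeta_j\tilde\zeta_j=\wh m\,\E[\zeta_1\tilde\zeta_1|\mathcal F]+o_p(m).
\end{equation}
In the middle bound, the part on $J_0$ is $O_p(z\sqrt m)$, which is negligible because $\chi\sqrt m\to\infty$.

\begin{lem}\label{l3}
Let $A:=I+\|k\|^2ZZ'/T$. Then $\wh\Sigma=A+H_1+H_2$, where the $J\times J$ block of $H_1$ is $V'V/T-I$, $\|H_1\|=O_p(\nu)$ and $\|H_2\|=O_p(z\nu^2)$. Moreover, $\|A-I\|=O_p(\theta L)$,
\[
\|A-I\|=\tfrac23\wh\theta L+o_p(1),\qquad\|(\wh\Sigma-I)\beta_{*,\wh M}\|=o_p(m^{-1/2}).
\]
\end{lem}

\begin{proof}
By \eqref{sums}, $\|V'f\|$ and $\|V'k\|$ are $O_p(\sqrt mL)$, and $\|V'\iota\|=O_p(\sqrt{mLT})$. Lemma~\ref{l1} then gives $\|W'f\|=O_p(\sqrt mL)$ and $\|W'\iota\|=O_p(\nu T)$.

Since $X_J=af\one'+W$, the $J\times J$ block of $\wh\Sigma-A$ is $V'V/T-I+H_2$, where
\[
TH_2=Zk'V+V'kZ'+a^2\|f\|^2\one\one'+a(\one f'W+W'f\one').
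\]
By \eqref{orders}, $\|H_2\|=O_p(z\nu^2)$. Applying \eqref{net} on $J_0\cup D$, conditionally on $\mathcal F$, gives $\|V'V/T-I\|=O_p(\nu)$. The $M^*\times M^*$ block of $\wh\Sigma-I$ is $O(L/T)$. The off-diagonal block is $O_p(a\sqrt m+\nu)=O_p(\nu)$. This proves the decomposition.

Next, $\|A-I\|=\|k\|^2\|Z\|^2/T=L(\wh\theta+\wh m/v)(\frac23+o_p(1)+O_p(1/z))$. Here $L\wh m/v=O_p(\nu^2)$ and $\theta L/z=z\nu^2\to0$. Finally,
\[
\|(\wh\Sigma-I)\beta_{*,\wh M}\|=\|X_{\wh M}'f/T-\beta_{*,\wh M}\|=O_p(\sqrt mL/T+a\sqrt m)=O_p\big((\nu^2+am)/\sqrt m\big).\qedhere
\]
\end{proof}

\begin{lem}\label{l4}
Let $x:=X_{\tau,\wh M}$, $\xi:=X_{\wh M}'\eps/T$ and $\xi_0:=(k'\eps/T)Z$. Then $\|x\|=O_p(\sqrt m)$, $\|x-U\|=O_p(\chi\sqrt m)$, $\|\xi\|=O_p(\sqrt\theta)$ and
\[
\|\xi-\xi_0\|=O_p(T^{-1/2}+\sqrt mL/T)=O_p(\chi\sqrt\theta),\qquad x'\xi=\wh\theta L\Big(\frac{\sin\psi}{\sqrt2\,\pi}+o_p(1)\Big).
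\]
\end{lem}

\begin{proof}
On $M^*$, the entries of $x$ are bounded and those of $\xi$ are $O_p(T^{-1/2})$. On $J$,
\[
x=af_\tau\one+k_\tau Z+U,\qquad T\xi=a(f'\eps)\one+(k'\eps)Z+V'\eps .
\]
By Lemma~\ref{l1}, $k_\tau=O_p(L/\sqrt T)$ and $k'\eps=O_p(\sqrt T)$. The variable $V_j'\eps=-V_j'g$ has conditional variance at most $9L^2$ w.p.a.1. The norm bounds now follow from \eqref{orders} and \eqref{sums}.

In $x'\xi$, the coordinates in $M^*$ and the terms containing $a$ contribute $O_p(\sqrt\theta)=o_p(\theta L)$. By \eqref{sums}, both $(k'\eps)U'Z/T$ and $k_\tau Z'V'\eps/T$ are $o_p(\theta L)$, and
\[
U'V'\eps=\wh m(K_\tau'\eps-k_\tau k'\eps)+o_p(mL).
\]
Since $K_\tau'\eps=O_p(\sqrt L)$, we obtain
\[
x'\xi=k_\tau(k'\eps)\frac{\|Z\|^2-\wh m}{T}+o_p(\theta L)=\wh\theta\,(K_\tau'\ty)\,\frac{\ty'K\eps}{T}+o_p(\theta L).
\]
Lemma~\ref{l1} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
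Let $R:=(\wh\Sigma+\alpha I)^{-1}$, $R_A:=(A+\alpha I)^{-1}$ and $H:=H_1+H_2$. Since $A\succeq I$ and $\|H\|=O_p(\nu)$, w.p.a.1 we have $\|R\|\leq2/(1+\alpha)$ for all $\alpha$. Every remainder below is bounded by a quantity free of $\alpha$, times the factor displayed.

On $\wh M$, $\delta=R(\xi-\alpha\beta_{*,\wh M})$, so $\|\delta\|=O_p(\sqrt\theta+\alpha)$. The empirical and population Gram matrices on $\wh M$ have norm $O_p(1)$. This gives the bound on $\ein+\eind$.

The shrinkage term is
\[
\alpha x'R\beta_{*,\wh M}=\frac{\alpha}{1+\alpha}\big(f_\tau-x'R(\wh\Sigma-I)\beta_{*,\wh M}\big)=\frac{\alpha}{1+\alpha}\big(\sqrt2\cos\psi+o_p(1)\big).
\]

For the noise term, use $R=R_A-R_AHR_A+R_AHRHR_A$. Assumption~\ref{a1}(iii) gives $\nu^2\leq z\nu^2=\chi m/\sqrt T=o(\chi)$, and Lemma~\ref{l4} gives $\|x\|\|\xi\|=O_p(\theta L/\chi)$. Therefore
\begin{equation}\label{neumann}
x'R\xi=x'R_A\xi-x'R_AH_1R_A\xi+o_p(\theta L)/(1+\alpha).
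\end{equation}

Let $\Lambda:=1+\alpha+\|A-I\|$. Then $R_A\xi_0=\xi_0/\Lambda$ and $\|R_A-I/\Lambda\|=O_p(\theta L)/(1+\alpha)$. Since $\|x\|\|\xi-\xi_0\|=o_p(1)$, the first term of \eqref{neumann} is $x'\xi/\Lambda+o_p(\theta L)/(1+\alpha)$.

For the second term, $(1+\alpha)R_A$ is a contraction that fixes every vector orthogonal to $Z$. Hence
\[
\|(1+\alpha)R_Ax-U\|\leq\|x-U\|+|Z'U|/\|Z\|=O_p(\chi\sqrt m).
\]
Together with $\|\xi-\xi_0\|=O_p(\chi\sqrt\theta)$, this gives
\[
(1+\alpha)\,x'R_AH_1R_A\xi=\frac{k'\eps}{T\Lambda}\,U'(V'V/T-I)Z+O_p(\nu\theta L).
\]
It remains to show that $U'(V'V/T-I)Z=o_p(\chi mz)$. The terms with an index outside $J_0$ contribute $o_p(\nu\sqrt\chi\,mz)$ by Lemma~\ref{l2}, and $\nu=o(\sqrt\chi)$.

Given $\mathcal F$, the law of $(V_{J_0},U_{J_0}')$ is invariant under right multiplication by an orthogonal matrix. The vector $(V_{J_0}'V_{J_0}/T-I)U_{J_0}$ is therefore spherically symmetric, and its norm is $O_p(\nu\sqrt m)$. Its inner product with the $\mathcal F$-measurable vector $Z_{J_0}$ is thus $O_p(\nu\|Z\|)=o_p(\chi mz)$.

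Lemmas~\ref{l3} and~\ref{l4} now yield \eqref{main}. If $\sin\psi\cos\psi<0$, its two terms have the same sign w.p.a.1, for all $\alpha$ at once. Then $|\enow|\asymp(\theta L+\alpha)/(1+\alpha)$ uniformly in $\alpha$. The infimum of this expression has order $\theta L$, because $\theta L=O(1)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{c1}--\ref{c3}]
In all three cases $z^2\asymp\log T$, $\chi\to1$ and $\theta L\sim mz/\sqrt T$, and Assumption~\ref{a1} holds. In Corollary~\ref{c2}, $\theta=z/\sqrt T$ and $\theta L\to1$. In the other two, $\alpha=o(\theta L)$. The statements about errors after preselection follow from Theorem~\ref{t1}.

For the sparse eigenvalues, apply \eqref{net} to every set of $n=\lceil Cm\rceil$ inactive series, with $u=2n\log N$. All the corresponding Gram matrices of the $w_j$ are within $O_p(\nu\sqrt{\log N})=o_p(1)$ of the identity. Their cross products with $\iota$ and $f$ are bounded by $\sqrt n\max_j(|\iota'w_j|+|f'w_j|)/T$, which has the same order. The terms containing $a$ vanish because $a\sqrt m\to0$.

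In Corollary~\ref{c3}, $NL\log N=o(T)$. The same argument gives $\|X'X/T-I\|=o_p(1)$ for the full design. Without preselection, $\delta$ is Gaussian given the predictors, with mean of norm $O(T^{-1/2})$ and covariance $(I+o_p(1))/T$. Since $\|X_\tau\|=O_p(\sqrt N)$, we get $\eind^{\mathrm{all}}\asymp\sqrt{N/T}$ and $\enow^{\mathrm{all}}=O_p(\sqrt{N/T})$.
\end{proof}

\section{Proofs for Section 3.2}

Deleting a block of observations is a standard device in stability arguments for dependent data (Mohri and Rostamizadeh, 2010). Random thresholds are used to stabilize discrete decisions by Impagliazzo et al.\ (2022). We combine the two with the monotonicity of the penalized fit in the set of regressors.

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $r:=\sqrt{\bar m\log N/T}+\alpha\|\beta_*\|$ and $e_t:=X_t'\delta$. We bound $\bar e:=\max_{t\leq\tau}\E[|e_t|\one_{\mathcal E}]$, which is finite by Assumption~\ref{a2}(ii). Fix $t$ and let $\mathcal N_t:=\{s\leq T:|s-t|<L\}$. The \emph{reduced sample} consists of the training observations outside $\mathcal N_t$. It is independent of $X_t$.

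\emph{Step 1: selection in the reduced sample.} Let $M_t(\cdot)$ be the sets obtained from \eqref{rho} with the partial correlations of the reduced sample and the same function $\varrho$. Undefined correlations are set to zero.

On $\mathcal E$, deleting $\mathcal N_t$ changes each Gram entry, normalized by $T$, by at most $2LB^2/T$. By (ii)(c), $\rho_j$ is a function of a bounded number of these entries, and its gradient is bounded along the segment between the two sets of values. Hence $\rho_j$ changes by at most $CLB^2/T$. Also $\varrho'\geq1/(C\sqrt T)$ on $[0,\sqrt T+2]$.

Take $\gamma:=C_1LB^2/\sqrt T$ with $C_1$ large enough; by (iii), $\gamma\leq h/2$ for large $T$. On $\mathcal E$,
\[
M^-:=M_t(\lambda+\gamma)\subseteq\wh M\subseteq M^+:=M_t(\lambda-\gamma)\subseteq\bar M:=M_t(\lambda_0-\gamma)\subseteq\wh M(\lambda_0-h).
\]
Define
\[
S:=\frac1T\sum_{s\leq T,\,s\notin\mathcal N_t}X_sX_s'+\alpha I,\qquad q:=\frac1T\sum_{s\leq T,\,s\notin\mathcal N_t}X_s\eps_s-\alpha\beta_* .
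\]
Let $\mathcal E_t$ be the event that $|\bar M|\leq\bar m$, that $\|q_{\bar M}\|\leq(C_0+2)r$, and that the eigenvalues of $S_{\bar M}-\alpha I$ lie in $[1/(2C_0),C_0]$. It depends only on the reduced sample. By (ii) and (iii), it contains $\mathcal E$ for large $T$.

\emph{Step 2: nested fits.} Work on $\mathcal E_t$. For $M\subseteq\bar M$, let $d(M):=S_M^{-1}q_M$, padded with zeros, and $Q(M):=q'd(M)$. Then $\|d(M)\|\leq Cr$ and $0\leq Q(M)\leq Cr^2$. For $M'\subseteq M$, the vector $S(d(M)-d(M'))$ vanishes on $M'$. Consequently,
\begin{equation}\label{pyth}
\|d(M)-d(M')\|^2\leq2C_0\,(d(M)-d(M'))'S(d(M)-d(M'))=2C_0\,(Q(M)-Q(M')).
\end{equation}
In particular, $Q$ is monotone.

Let $\Delta:=M^+\setminus M^-$, and let $\one_j$ be the $j$-th coordinate vector. For $j\in\Delta$, put $p_j:=\one_j-S_{M^-}^{-1}S_{M^-,j}$. Since $p_j'Sp_j\leq S_{jj}$, we have $\|p_j\|\leq C$. The same vanishing property gives, on $\mathcal E$,
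\begin{equation}\label{span}
d(\wh M)-d(M^-)=\sum_{j\in\wh M\setminus M^-}d_j(\wh M)\,p_j .
\end{equation}
The coefficients in this sum are entries of its left-hand side. By \eqref{pyth},
\[
|X_t'd(\wh M)|\leq|X_t'd(M^-)|+C\Big(\sum_{j\in\Delta}(X_t'p_j)^2\Big)^{1/2}\big(Q(M^+)-Q(M^-)\big)^{1/2}.
\]
Apart from $X_t$, the right-hand side depends only on $\lambda$ and the reduced sample. By (i), its conditional expectation on $\mathcal E_t$ is at most $Cr+C|\Delta|^{1/2}(Q(M^+)-Q(M^-))^{1/2}$.

\emph{Step 3: averaging over the threshold.} If $F$ is nonincreasing with values in $[0,F_0]$ on $[\lambda_0-\gamma,\infty)$, the mean of $F(\lambda-\gamma)-F(\lambda+\gamma)$ is at most $2\gamma F_0/h$. Apply this to $|M_t(\cdot)|$ and to $Q(M_t(\cdot))$. Cauchy--Schwarz then gives
\begin{equation}\label{avg}
\E\big[|X_t'd(\wh M)|\one_{\mathcal E}\big]\leq Cr\big(1+\sqrt{\bar m}\,\gamma/h\big).
\end{equation}

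\emph{Step 4: restoring the block.} On $\mathcal E$ we have $M^*\subseteq\wh M$, and the normal equations give
\begin{equation}\label{restore}
e_t=X_t'd(\wh M)+\frac1T\sum_{s\in\mathcal N_t}X_{t,\wh M}'S_{\wh M}^{-1}X_{s,\wh M}\,(\eps_s-e_s).
\end{equation}
Each bilinear form in the sum is at most $2C_0\bar mB^2$ in absolute value. Hence
\[
\bar e\leq Cr\big(1+\sqrt{\bar m}\,\gamma/h\big)+C\,\frac{\bar mLB^2}{T}\,(1+\bar e).
\]
By (iii), the coefficient of $\bar e$ on the right is eventually below $1/2$. Moreover, $\bar mLB^2/T\leq Cr\sqrt{\bar m}\,\gamma/h$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Every sequence of thresholds in $[\lambda_0-h,\lambda_0+h]$ has $m\asymp T^b$ and $z^2\asymp\log T$, and satisfies Assumption~\ref{a1}(i)--(ii). Lemmas~\ref{l1}--\ref{l4} hold along every such sequence, with the same constants. They therefore hold for the random $\lambda$.

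Assumption~\ref{a2}(i) and (iii) are immediate, and (ii)(a) follows from Gaussian tail bounds. Parts (ii)(b) and (ii)(c) follow from Lemmas~\ref{l2} and~\ref{l3} at $\lambda_0\pm h$, and from the uniform bounds on $\|w_j\|$ and $\iota'w_j$ used in Lemma~\ref{l2}.

We keep the notation of the previous proof, with $t=\tau$. Here $r\asymp\sqrt\theta$, and both $\bar e$ and the bound \eqref{avg} are $O(\theta L\log T)$. Since the errors are Gaussian and independent of the predictors, $\|\sum_{s\in\mathcal N_\tau}X_s\eps_s\|_\infty=O_p(B\sqrt{L\log T})$. The last term of \eqref{restore} is thus
\[
O_p\Big(\frac{\bar mB^2}{T}\big(\sqrt{L\log T}+L\bar e\big)\Big)=o_p(\theta L).
\]
The same bound and $\alpha=o(\theta L)$ give $X_\tau'q_{\wh M}=x'\xi+o_p(\theta L)$. By Lemma~\ref{l4}, it suffices to prove
\begin{equation}\label{goal}
X_\tau'\big(d(\wh M)-q_{\wh M}\big)=o_p(\theta L).
\end{equation}

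Let $\Gamma:=S_{\bar M}-I$. By Lemma~\ref{l3} at $\lambda_0-h$, $\|\Gamma\|=O_p(\nu+\theta L+\alpha+\bar mLB^2/T)$. Hence $\|\Gamma\|\leq\omega:=T^{-c}$ w.p.a.1, for some $c>0$. This condition depends only on the reduced sample, and we add it to $\mathcal E$ and $\mathcal E_\tau$. From \eqref{span},
\[
d(\wh M)-q_{\wh M}=\big(d(M^-)-q_{M^-}\big)+\sum_{j\in\wh M\setminus M^-}d_j(\wh M)(p_j-\one_j)-\sum_{j\in\wh M\setminus M^-}\big(\Gamma d(\wh M)\big)_j\one_j .
\]
We have $\|d(M^-)-q_{M^-}\|\leq C\omega r$ and $\|p_j-\one_j\|\leq C\omega$. In the last sum, write $d(\wh M)=d(M^-)+(d(\wh M)-d(M^-))$. Steps 2 and 3 then bound the expected absolute value of the left-hand side of \eqref{goal}, on $\mathcal E$, by
\begin{equation}\label{two}
C\omega r\big(1+\sqrt{\bar m}\,\gamma/h\big)+C\,\E\Big[|\Delta|^{1/2}\,\big\|(\Gamma d(M^-))_\Delta\big\|\,\one_{\mathcal E_\tau}\Big].
\end{equation}

We control the last term by the dyadic argument of Rademacher and Menshov. The sets $M_\tau(\cdot)$ contained in $\bar M$ form a chain $\emptyset=M^{(0)}\subset M^{(1)}\subset\cdots\subset M^{(n)}$ with $n\leq\bar m$. Each $\Gamma d(M^{(i)})$ is a sum of increments over dyadic intervals of indices, with at most one interval of each length. By \eqref{pyth}, the squared norms of all the increments of a given length sum to at most $C\omega^2r^2$. There are $O(\log T)$ lengths, so
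\[
\sum_{j\in\bar M}\max_i\big(\Gamma d(M^{(i)})\big)_j^2\leq C\omega^2r^2\log^2T .
\]
Given the reduced sample, each $j$ belongs to $\Delta$ with probability at most $2\gamma/h$. By Cauchy--Schwarz, the last term of \eqref{two} is at most $C\omega r\sqrt{\bar m}(\gamma/h)\log T$. Thus \eqref{two} is $O(\omega\theta L\log^2T)=o(\theta L)$, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Write $T=2n+1$ and $a:=\lambda\sqrt T/n$. Let $s_i$ and $u_{ij}$ be independent symmetric signs. The only official variable is the constant, and $Y_t=x_{t,0}+\eps_t$. For $i\leq n+1$ and $1\leq j\leq N$, set
\begin{align*}
t=2i-1:&\qquad x_{t,0}=0,\quad\eps_t=s_i,\quad x_{t,j}=s_iu_{ij};\\
t=2i:&\qquad x_{t,0}=s_i,\quad\eps_t=0,\quad x_{t,j}=s_i\big(a-(1-n^{-1/2})u_{ij}\big).
\end{align*}
Different pairs of periods are independent, and $\eps_t$ has mean zero given $X_t$ and the past.

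The $n\times N$ matrix $\mathbf U:=(u_{ij})$ satisfies $\|\mathbf U'\mathbf U/n-I\|=O_p(\sqrt{N/n})$ (Vershynin, 2018, Theorem 4.6.1). Second moments show that the terms containing $a$, the last observation and the cross products with $M^*$ change the Gram matrix by $O_p(\sqrt{N/T})$ in norm. Hence $\|X'X/T-\mathrm{diag}(1,\frac12,I)\|=o_p(1)$. Also $\rho_0\to1/\sqrt2$ in probability. With Hoeffding's inequality for $X'\eps$, this verifies Assumption~\ref{a2}.

Let $G_j:=n^{-1/2}\sum_{i\leq n}u_{ij}$ and $u_j:=u_{n+1,j}$. Uniformly in $j\geq1$,
\[
x_j'y=\lambda\sqrt T+G_j+u_j,\qquad\iota'x_j=O_p(\sqrt{\log T}),\qquad\|x_j\|^2=T-2\sqrt n+O_p(\sqrt{\log T}).
\]
Moreover, $\|y\|^2=T$ and $\bar y=O_p(T^{-1/2})$. By \eqref{rho}, w.p.a.1 series $j$ is retained exactly when $G_j+u_j>c+o_p(1)$. Here $c:=-\lambda/\sqrt2$, and the remainder is uniform in $j$.

Let $x$ and $\xi$ be defined as in Lemma~\ref{l4}. The entry of $\xi$ for the constant is $O_p(T^{-1/2})$, the entry for $x_{t,0}$ is zero, and the others are $(\sqrt nG_j+u_j)/T$. Thus $\|\xi\|$ and $\|\delta\|$ are $O_p(\sqrt{N/T})$. Since $\|x\|=O(\sqrt N)$, we also have $\enow=x'\xi+o_p(N/\sqrt T)$.

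The pairs $(G_j,u_j)$ are i.i.d.\ with independent components, and $G_j$ has unit variance and is asymptotically normal. The law of large numbers gives
\[
x'\xi=-s_{n+1}\frac{N\sqrt n}{T}\left(\frac{\phi(c-1)-\phi(c+1)}{2}+o_p(1)\right).
\]
The constant is nonzero because $c\neq0$.
\end{proof}

\end{document}
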